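# Effective Resistance and the Privacy of Updated, Exactly Published Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A table that is updated and republished exposes its records to comparisons between releases. He, Barman and Naughton encode record lifetimes as edges of a graph and use a min-cut condition to exclude small equivalence attacks, which are deductions made with certainty. We determine when exact histograms also resist statistical inference. We assume that lifetimes are public and unrelated to the values, and that the $N$ values hidden from the adversary are independent and either binary or identically distributed. Let $\varepsilon\le1$ and $\delta\le\min\{1/N,(\varepsilon/2)^4\}$. We prove that the whole series is $(\varepsilon,\delta)$-private for a further record of arbitrary lifetime if and only if the effective resistance diameter of the graph is at most $\varepsilon^2/(2\ln(1/\delta))$, up to absolute constant factors. The factors tend to one when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln(1/\delta))$. For one given lifetime, we identify an efficiently computable radius that guarantees privacy when it is small and yields an efficient attack when it is large. When value probabilities are bounded below, both of these thresholds are of optimal order.**

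## I. Introduction

The owner of a changing table would like to publish true counts, and to keep publishing them. Each count hides an individual among the other people it includes. But the same people appear in many counts, so it is not clear how much cover remains once the releases are read together.

He, Barman and Naughton [1] found the structure behind this question. Make each release time a vertex and each record an edge from its insertion to its deletion. They show that a large minimum cut in this graph prevents an adversary from deducing that two small sets of people carry the same sensitive values. They leave statistical attacks to future work. The following example shows what is at stake.

| Owner | Snapshots in which the record appears |
|---|---|
| Alice | $1,\dots,2T$ |
| Bob | $1,\dots,T$ |
| Chris | $T+1,\dots,2T$ |
| $k$ new patients at each time $t$ | $t$ only |

TABLE I: A history whose minimum cut exceeds $k$

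Suppose that $k$ is even and that every snapshot of Table I reports equally many cases of flu and cancer. No small equivalence can be deduced. Yet each snapshot is slightly more likely if its two long-stay patients have different diseases. After $O(k\log k)$ releases, the adversary is almost sure that Bob and Chris both differ from Alice, and hence agree with each other.

In this paper we show that the quantity governing such inference is *effective resistance*. We study exact histograms of a table whose public update history does not depend on the values, and whose hidden values are independent. Fix two values $\alpha,\beta$. A hidden record with distribution $\mu$ becomes a resistor of $1/\mu(\alpha)+1/\mu(\beta)$ ohms. Let $R$ be the effective resistance between a target's insertion and deletion times, and $\rho$ the largest resistance between any two times.

Our main result is that, with $N$ hidden records and $\rho\ln(N/\delta)$ small, the entire series is $(\varepsilon,\delta)$-private for the target with
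$$\varepsilon=(1+o(1))\sqrt{2R\ln(1/\delta)}.$$
This is the calibration of a single Gaussian mechanism of variance $1/R$. No assumption is made on expansion, degrees or the rarity of values. For binary or identically distributed values, a linear attack gives a matching bound, and hence a necessary and sufficient condition for protecting all lifetimes in the parameter range stated in the abstract. The guarantee can also be certified on a subgraph, and then it survives any number of later releases.

The formula is easy to guess by pretending that the data are Gaussian. That guess can be badly wrong: there are histories with arbitrarily large minimum cut and arbitrarily small $R$ in which the target is recovered almost surely. We explain this with a second attack, which exploits the integrality of counts.

## II. Related Work

The $m$-invariance scheme [2] and its extension in [1] give syntactic guarantees for republication. Graph connectivity also describes exact disclosure of suppressed cells in two-way tables [3]. The attack on Table I is of a known kind, related to statistical disclosure attacks [4] and the deFinetti attack [5].

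Our privacy notion is noiseless privacy [6], of which distributional differential privacy [7] is a close relative. Work in this line treats individual sums and histograms, linear queries on Gaussian data, and particular models of growth and replacement [6]–[9]. To our knowledge, it contains no tight criterion for discrete data under a general update history. Differential privacy under continual observation [10], [11] adds noise designed by the publisher. For Gaussian noise, our formula is the usual analysis of the Gaussian and matrix mechanisms [12], [13]. In our setting the randomness is discrete and bounded, and its correlations are dictated by the history.

For uniform binary values, the release is the out-degree sequence of a random orientation. Enumeration formulas for such sequences give finer, pointwise information under stronger hypotheses. The formula of [14] assumes strong expansion and degree at least $n^{1/3+\Omega(1)}$ on $n$ vertices. That of [15] allows polylogarithmic degree, but concerns Eulerian orientations of strongly expanding graphs. A recent resistance bound for the related XY model depends on the lengths in a cycle basis [16].

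Several ingredients of our proofs are borrowed. Averaging along paths to control a second moment appears in [17], [18]. Our correction step resembles the randomized Kaczmarz method [19], and its potential function is due to Pinelis [20]. Our second attack uses a switching argument in the spirit of the Simon–Lieb inequality [21].

## III. Preliminaries: histories and networks

A record present in snapshots $i,\dots,j-1$, where $1\le i<j\le T+1$, has *lifetime* $(i,j)$. Its value lies in a finite set $\Sigma$ and does not change. At each time $t\le T$ the publisher releases the exact histogram $h_t$ of the values present.

We single out one *target* record, with lifetime $(u,v)$. Records whose values the adversary knows can be subtracted from every histogram. We call the other $N\ge1$ non-target records *hidden*. Their values $X_e$ are independent, with distributions $\mu_e$ of full support. All lifetimes and distributions are fixed and public.

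**Definition 1.** *The **history graph** $G$ has vertices $1,\dots,T+1$ and an edge $e=(i,j)$ for each hidden record of lifetime $(i,j)$. Write $a_e=\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_z$ is a coordinate vector.*

As in [1], we take differences of consecutive releases, with $h_0=h_{T+1}=0$. If the target has value $x$, the series is equivalent to
$$Y+(\mathbf 1_u-\mathbf 1_v)\otimes\mathbf 1_x,\qquad Y=\sum_e a_e\otimes\mathbf 1_{X_e}.\tag{1}$$
Every loopless multigraph is a history graph after its vertices are numbered. Bipartite graphs describe the row and column histograms of a two-way table, so our results apply there too.

**Definition 2.** *Let $P_x$ be the distribution of (1). Distinct values $\alpha,\beta$ are **$(\varepsilon,\delta)$-indistinguishable** at $(u,v)$ if $P_\alpha(O)\le e^\varepsilon P_\beta(O)+\delta$ for every set $O$, and likewise with $\alpha,\beta$ interchanged.*

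If all hidden records are counterfeits drawn by the publisher, requiring this for all values and lifetimes gives ordinary differential privacy for a change of one real value.

**Definition 3.** *Fix $\alpha,\beta$ and give edge $e$ the resistance*
$$r_e=1/\mu_e(\alpha)+1/\mu_e(\beta)\ge4.$$
*For a subgraph $H$, let $R_H(z,z')$ be the effective resistance, infinite if $z,z'$ are disconnected. The **resistance diameter** $\rho(H)$ is its maximum over pairs of vertices of $H$.*

We use standard facts about electrical networks [22]. Resistance is a metric, and it cannot increase when edges are added or vertices identified. There is a potential $g$ with values in $[0,1]$ such that $g(u)=1$, $g(v)=0$ and $\sum_e(a_e\cdot g)^2/r_e=1/R_G(u,v)$.

## IV. The linear attack

We first complete the example from the introduction.

**Example 1.** *The graph of Table I contains $k$ parallel edges between any two consecutive times, so its cuts are large. Give all assignments the same prior probability. A snapshot has $\binom{k}{k/2}$ balanced completions if its two long-stay records differ, and $\frac{k}{k+2}\binom{k}{k/2}$ if they agree. Thus Bob agrees with Alice with posterior probability at most $(k/(k+2))^T$, and so does Chris. Hence Bob and Chris agree with probability at least $1-2(k/(k+2))^T$.*

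A long chain of small batches has large cuts but conducts poorly. In general, the adversary can weight the releases by an electrical potential.

**Theorem 1.** *Suppose that $|\Sigma|=2$ or that all $\mu_e$ are equal. Let $\alpha,\beta$ be $(\varepsilon,\delta)$-indistinguishable at $(u,v)$, with $0<\varepsilon\le1$ and $0<\delta<1$. Put $R=R_G(u,v)$. For $0<\eta\le1$ and $p=1+\eta$,*
$$\ln\frac1\delta\le p^3e^{p^2\varepsilon}\,\frac{\varepsilon^2}{2R}+\frac p\eta\ln\frac2{\eta\varepsilon}.$$

*Proof.* If $|\Sigma|=2$, let $\varphi=\mathbf 1_\alpha$. Otherwise let $\varphi=(\mathbf 1_\alpha/\mu(\alpha)-\mathbf 1_\beta/\mu(\beta))/r$, where $\mu,r$ are the common distribution and resistance. In both cases $\varphi(\alpha)-\varphi(\beta)=1$, the range of $\varphi$ has length one, and $\operatorname{Var}\varphi(X_e)=1/r_e$.

Let $W$ be the inner product of (1) with $g\otimes\varphi$, centered under $P_\beta$. Up to a constant it is $\sum_e(a_e\cdot g)\varphi(X_e)$. Its distribution under $P_\alpha$ is shifted by one.

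Put $\psi(t)=\ln\mathbb E_\beta e^{tW}$. Each summand has range at most one, so exponential tilting by $t\ge0$ multiplies its variance by at most $e^t$. Hence $\psi''(t)\le e^t/R$, and
$$\Big(\frac{\psi(t)}t\Big)'=\frac1{t^2}\int_0^t s\psi''(s)\,ds\le\frac{e^t}{2R}.\tag{2}$$

The measure $(P_\alpha-e^\varepsilon P_\beta)_+$ has mass at most $\delta$ and is dominated by $P_\alpha$. Hölder's inequality therefore gives, for $F\ge0$,
$$\mathbb E_\alpha F\le e^\varepsilon\mathbb E_\beta F+\delta^{\eta/p}(\mathbb E_\alpha F^p)^{1/p}.$$
Take $F=e^{\lambda W}$ with $\lambda=p\varepsilon$, and divide by $\mathbb E_\alpha F=e^{\lambda+\psi(\lambda)}$. By (2),
$$\frac{\eta\varepsilon}2\le1-e^{-\eta\varepsilon}\le\delta^{\eta/p}e^{\psi(p\lambda)/p-\psi(\lambda)}\le\delta^{\eta/p}\exp\Big(\frac{\eta\lambda^2e^{p\lambda}}{2R}\Big).$$
Taking logarithms proves the claim. ∎

## V. Resistance based protection

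We now bound every attack, linear or not. The distributions $\mu_e$ may all be different.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $H$ be a connected subgraph of $G$ that contains $u,v$ and has $N_H$ edges. Let $0<\delta\le1/2$, and suppose that*
$$\theta:=\rho(H)\ln(4N_H/\delta)\le10^{-3}.$$
*Then $\alpha,\beta$ are $(\varepsilon,\delta)$-indistinguishable at $(u,v)$ for*
$$\varepsilon=(1+C\theta^{1/3})\sqrt{2R_H(u,v)\ln(1/\delta)}.$$

Nothing outside $H$ enters the bound. Once the target and the records of $H$ have been deleted, further releases cannot weaken it.

The theorem also controls equivalence attacks. Suppose that its hypothesis holds for every pair of values, and that $j$ targets outside $H$ have their endpoints in $H$. Changing them one at a time shows that any two joint assignments are $(j\varepsilon,je^{j\varepsilon}\delta)$-indistinguishable, where $\varepsilon$ is the largest of the individual bounds.

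The idea of the proof is to treat a change of the target's value as a unit charge, to be carried from $u$ to $v$. A hidden record can carry any amount of charge along its edge, but only in expectation, and only once. Sending the electrical flow therefore leaves random errors all over the graph. We remove them with a small reserve of unused records, whose own errors are removed in turn.

### A. Exchanging one value

We may reveal all values outside $H$, since indistinguishability is preserved by averaging over them. So assume $H=G$, and abbreviate
$$N=N_H,\quad\rho=\rho(H),\quad R=R_H(u,v),\quad L=\ln(4N/\delta).$$

Let $\mathcal H$ be the space of vectors on the vertices of $H$ whose coordinates sum to zero. Give it the inner product $\langle\sigma,\tau\rangle=\sigma^{\mathsf T}\Delta^+\tau$, where $\Delta=\sum_ea_ea_e^{\mathsf T}/r_e$ is the Laplacian. A dot denotes the ordinary inner product. We have $\|\mathbf 1_z-\mathbf 1_{z'}\|^2=R_H(z,z')\le\rho$, and
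$$\sum_e\frac{\langle\sigma,a_e\rangle}{r_e}a_e=\sigma,\qquad\sum_e\frac{\langle\sigma,a_e\rangle^2}{r_e}=\|\sigma\|^2.\tag{3}$$
If $F$ has all coordinates in $[0,1]$, then (3) and Cauchy–Schwarz give
$$|\sigma\cdot F|\le\|\sigma\|\sqrt N/2.\tag{4}$$

Put $s_z=\mathbf 1_z\otimes(\mathbf 1_\alpha-\mathbf 1_\beta)$. After a common translation, the two possible releases are $Y+s_u$ and $Y+s_v$. Fix a set $O$, and let $F$ be the random vector with coordinates $F_z=\mathbf 1[Y+s_z\in O]$. By symmetry in $u,v$, it suffices to prove
$$\mathbb EF_u\le e^\varepsilon\,\mathbb EF_v+\delta.\tag{5}$$

For an edge $e=(i,j)$, define
$$A_e=\frac{\mathbf 1[X_e=\alpha]}{\mu_e(\alpha)},\qquad B_e=\frac{\mathbf 1[X_e=\beta]}{\mu_e(\beta)},$$
$$\xi_e=A_e-B_e,\qquad Z_e=B_e(\mathbf 1_i-\mathbf 1_v)-A_e(\mathbf 1_j-\mathbf 1_v).$$
At most one of $A_e,B_e$ is nonzero, so
$$\begin{aligned}&\mathbb E\xi_e=0,&&\mathbb E\xi_e^2=r_e,&&|\xi_e|\le r_e,\\&\mathbb EZ_e=a_e,&&\mathbb E\|Z_e\|^2\le\rho r_e,&&\|Z_e\|\le\sqrt\rho\,r_e.\end{aligned}\tag{6}$$

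**Definition 4.** *A **state** consists of a random real multiplier $M$ and a random residual $\sigma\in\mathcal H$. It is **valid** if $\mathbb EF_u=\mathbb E[MF_v+\sigma\cdot F]$. An **exchange** of amount $y$ on $e$ replaces it by $(M+y\xi_e,\ \sigma-yZ_e)$.*

The initial state $(1,\sigma_{\rm in})$, with $\sigma_{\rm in}=\mathbf 1_u-\mathbf 1_v$, is valid. To prove (5), we will make the residual negligible while keeping the multiplier near one.

**Lemma 1.** *An exchange on $e$ preserves validity if its amount is a function of the values other than $X_e$.*

*Proof.* Fix the other values. Let $Y^\alpha,Y^\beta$ be the versions of $Y$ with $X_e=\alpha,\beta$. Then $Y^\alpha+s_j=Y^\beta+s_i$, so $A_eF_j$ and $B_eF_i$ have the same conditional expectation. Finally, $\xi_eF_v-Z_e\cdot F=A_eF_j-B_eF_i$. ∎

### B. Two rounds of exchanges

Set
$$\eta=\theta^{1/3},\qquad\lambda=\sqrt{\frac L{\rho R}},\qquad\kappa=\frac{48\sqrt{\theta R}}\eta.$$
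Since $\theta=\rho L\le10^{-3}$, we have
$$\eta\le0.1,\qquad\lambda\ge1,\qquad\lambda\kappa=48L/\eta,\qquad\lambda\kappa\rho\le1/2.\tag{7}$$
Also $4L\le N$, because $\rho\ge(\sum_e1/r_e)^{-1}\ge4/N$.

**Routing.** Let $f_e=\langle\sigma_{\rm in},a_e\rangle/r_e$ be the unit electrical flow. By (3) and Cauchy–Schwarz,
$$\sum_ef_ea_e=\sigma_{\rm in},\qquad\sum_ef_e^2r_e=R,\qquad|f_e|r_e\le\sqrt{R\rho}.\tag{8}$$
Draw independent bits $I_e$, each equal to one with probability $1-\eta$. On every edge with $I_e=1$, exchange the amount $f_e/(1-\eta)$. Call the resulting state $(M_0,\sigma_0)$, and let $E_0$ be the set of unused edges.

**Correction.** Draw independent uniform edges $e_1,e_2,\dots$ from all $N$ edges, and put $E_k=E_{k-1}\setminus\{e_k\}$. At step $k$, do nothing if $e_k\notin E_{k-1}$. Otherwise exchange on $e=e_k$ the amount
$$y=\kappa\tanh(\lambda\|\sigma\|)\,\frac{\langle\hat\sigma,a_e\rangle}{r_e},\tag{9}$$
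where $\sigma=\sigma_{k-1}$ and $\hat\sigma=\sigma/\|\sigma\|$, with $\hat0=0$. Call the new state $(M_k,\sigma_k)$. Stop after $K$ steps, where $K$ is an independent Poisson variable of mean $N$.

The hyperbolic tangent matters here. It makes the correction proportional to a small residual, but caps it when the residual is large.

Let $\omega$ denote the auxiliary choices $(I_e),(e_k),K$. Given $\omega$, distinct edges are used in a fixed order, and each amount depends only on values used earlier. By Lemma 1,
$$\mathbb EF_u=\mathbb E[M_KF_v+\sigma_K\cdot F\mid\omega].\tag{10}$$
In the stepwise estimates below, the *past* consists of the bits $I_e$, the edges drawn so far and the values used so far. The unused values are independent of it.

### C. The residual

Call an edge set $E'$ *ample* if $\sum_{e\in E'}\langle\sigma,a_e\rangle^2/r_e\ge\frac\eta6\|\sigma\|^2$ for all $\sigma\in\mathcal H$. Let $\mathcal G$ be the event that $E_K$ is ample. It depends only on $\omega$.

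**Lemma 2.** $\Pr(\mathcal G^c)\le\delta/4$.

*Proof.* We use the matrix Chernoff bound [23, Theorem 1.1]. Suppose that independent positive semidefinite operators in dimension $d$ have norm at most $b$, and that their sum has expectation $qI$. Then the least eigenvalue of the sum is below $q/2$ with probability at most $d\exp(-q/(8b))$.

Since $K$ is Poisson, the edges belong to $E_K$ independently, each with probability $q=\eta\exp(-1)\ge\eta/3$. The operators $\sigma\mapsto\langle\sigma,a_e\rangle a_e/r_e$ have norm at most $\rho/4$ and sum to the identity by (3). Since $\dim\mathcal H\le N$, the failure probability is at most $N\exp(-\eta/(6\rho))\le Ne^{-L}=\delta/4$. ∎

**Lemma 3.** $\mathbb E\big[|\sigma_K\cdot F|\,\mathbf 1_{\mathcal G}\big]\le\delta/4$.

*Proof.* Let $\Psi(\sigma)=\cosh(\lambda\|\sigma\|)$. The eigenvalues of its Hessian are $\lambda^2\Psi(\sigma)$ and $\lambda\sinh(\lambda\|\sigma\|)/\|\sigma\|$, and the second is at most the first. If $\lambda\|h\|\le1/2$, then $\Psi\le2\Psi(\sigma)$ on the segment from $\sigma$ to $\sigma+h$. Taylor's theorem gives
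$$\Psi(\sigma+h)\le\Psi(\sigma)+\lambda\sinh(\lambda\|\sigma\|)\langle\hat\sigma,h\rangle+\lambda^2\|h\|^2\Psi(\sigma).\tag{11}$$

After routing, $\sigma_0=\sum_eh_e$, where
$$h_e=f_e\Big(a_e-\frac{I_eZ_e}{1-\eta}\Big).$$
These vectors are independent and centered. By (6) and (8),
$$\lambda\|h_e\|\le3\lambda\rho\sqrt R=3\sqrt\theta\le\tfrac12,\qquad\sum_e\mathbb E\|h_e\|^2\le2\rho R.$$
Adding them one at a time and applying (11) yields
$$\mathbb E\Psi(\sigma_0)\le\exp(2\lambda^2\rho R)=e^{2L}.$$

Now consider a correction on an unused edge $e$. Its increment $h=-yZ_e$ satisfies $\lambda\|h\|\le\lambda\kappa\rho\le1/2$. Put $x=\lambda\|\sigma\|$, $q_e=\langle\hat\sigma,a_e\rangle^2/r_e$ and $\Phi=\Psi-1\ge0$. Average (11) over $X_e$, using (6) and (9). The expected change of $\Phi$ is at most
$$-\lambda\kappa(1-\lambda\kappa\rho)\,q_e\sinh x\tanh x\le-\frac{24L}\eta\,q_e\Phi(\sigma).$$
Here we used (7) and $\sinh x\tanh x=\cosh x-1/\cosh x\ge\Phi(\sigma)$.

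If $E_{k-1}$ is ample, averaging also over $e_k$ gives
$$\mathbb E[\Phi(\sigma_k)\mid\text{past}]\le(1-4L/N)\,\Phi(\sigma_{k-1}).$$
If $E_k$ is ample, then so is $E_{k-1}$. By induction,
$$\mathbb E\big[\Phi(\sigma_k)\mathbf 1[E_k\text{ ample}]\big]\le(1-4L/N)^ke^{2L}.$$
Averaging over $K$ gives $\mathbb E[\Phi(\sigma_K)\mathbf 1_{\mathcal G}]\le e^{-2L}$.

Finally, $\Phi(\sigma)\ge\|\sigma\|^2/2$ because $\lambda\ge1$. By (4) and Cauchy–Schwarz, the quantity in the lemma is at most $\sqrt{N/2}\,e^{-L}\le\delta/4$. ∎

### D. The multiplier

**Lemma 4.** *For a suitable absolute $C$ and the $\varepsilon$ of Theorem 2, $\mathbb E(M_K-1-\varepsilon)_+\le\delta/2$.*

*Proof.* Put $\ell=\ln(1/\delta)\le L$ and $t=\sqrt{2\ell/R}\ge1$. If $W$ is centered and $|tW|\le b$, then $\mathbb Ee^{tW}\le1+e^bt^2\mathbb EW^2/2$.

The routing increments $f_eI_e\xi_e/(1-\eta)$ are independent and centered. Their total variance is $R/(1-\eta)$, and each is at most $2\sqrt{R\rho}\le3\sqrt\theta/t$ in absolute value. Therefore
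$$\ln\mathbb Ee^{t(M_0-1)}\le\frac{e^{3\sqrt\theta}}{1-\eta}\,\ell.$$

Given the past, each correction increment is centered. By (3), (6) and (9), its variance is at most $\kappa^2/N$ and its absolute value is at most $\kappa\sqrt\rho$. Since $t\kappa\sqrt\rho\le48\sqrt2\,\theta^{2/3}<\ln2$, each step multiplies the moment generating function by at most $1+t^2\kappa^2/N$. Averaging over $K$ contributes a factor of at most $\exp(t^2\kappa^2)=\exp(4608\,\theta^{1/3}\ell)$.

Thus, for an absolute constant $C$,
$$\ln\mathbb Ee^{t(M_K-1)}\le(1+2C\theta^{1/3})\ell=t\varepsilon-\ell.$$
The inequality $x_+\le e^{tx}/2$, valid for $t\ge1$, finishes the proof. ∎

*Proof of Theorem 2.* Multiply (10) by $\mathbf 1_{\mathcal G}$ and take expectations. Since $0\le F_u,F_v\le1$,
$$\mathbb EF_u\le(1+\varepsilon)\mathbb EF_v+\mathbb E(M_K-1-\varepsilon)_++\mathbb E\big[|\sigma_K\cdot F|\mathbf 1_{\mathcal G}\big]+\Pr(\mathcal G^c).$$
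By Lemmas 2–4, the last three terms sum to at most $\delta$. This proves (5). ∎

## VI. The privacy threshold

A publisher seldom knows how long a new record will stay. It is therefore natural to ask that the hidden records provide cover for any lifetime.

**Definition 5.** *The history **$(\varepsilon,\delta)$-protects** the pair $\alpha,\beta$ if they are $(\varepsilon,\delta)$-indistinguishable at $(u,v)$ for all $u<v$.*

**Theorem 3.** *Suppose that $|\Sigma|=2$ or that all $\mu_e$ are equal. Let $0<\varepsilon\le1$ and $0<\delta\le\min\{1/N,(\varepsilon/2)^4\}$, and put*
$$\rho^*=\frac{\varepsilon^2}{2\ln(1/\delta)}.$$
*There are absolute constants $c_0,C_0>0$ such that:*

*(1) if $\rho(G)\le c_0\rho^*$, the history $(\varepsilon,\delta)$-protects $\alpha,\beta$;*

*(2) if $\rho(G)>C_0\rho^*$, it does not.*

*If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln(1/\delta))$, one can take $c_0=1-o(1)$ and $C_0=1+o(1)$.*

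*Proof.* Write $\ell=\ln(1/\delta)$, so that $\ln(4N/\delta)\le3\ell$. Under (1), Theorem 2 applies to $H=G$ with $\theta\le\frac32c_0\varepsilon^2$. It gives a privacy parameter of at most $(1+C\theta^{1/3})\sqrt{c_0}\,\varepsilon$. This is at most $\varepsilon$ for a small absolute $c_0$, and also for any fixed $c_0<1$ once $\varepsilon$ is small enough.

For (2), apply Theorem 1 to a pair attaining $\rho(G)$. With $\eta=1$, its last term is at most $\ell/2$, so protection forces $\rho(G)\le16e^4\rho^*$. In the asymptotic case the last term is $o(\ell)$ for each fixed $\eta$, giving $\rho(G)\le((1+\eta)^3+o(1))\rho^*$. Now let $\eta\to0$. ∎

The criterion can be checked by inverting one Laplacian for each pair of values. For identically distributed values the Laplacians are proportional, so one inversion suffices.

## VII. Protecting a given record

A history may protect some lifetimes and not others. For a fixed target, one might hope that $R_G(u,v)$ alone decides the matter. We show that what matters is whether $u$ and $v$ lie in a subgraph that conducts well *throughout*. In this section $R^1$ denotes effective resistance with unit edges.

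**Definition 6.** *For a vertex set $U\ni v$, let $\operatorname{rad}(U)=\max_{z\in U}R^1_{G[U]}(v,z)$. The **cover radius** $\operatorname{rad}(u,v)$ is the minimum of $\operatorname{rad}(U)$ over all $U$ containing $u$ and $v$.*

The cover radius is computable in polynomial time. Start with all vertices, and repeatedly delete a vertex farthest from $v$ in the current induced subgraph. Return the least radius seen while $u$ is present. To see that this is correct, consider the first deletion of a vertex $z$ of an optimal set $U^*$. The current set $U$ then contains $U^*$, so
$$\operatorname{rad}(U)=R^1_{G[U]}(v,z)\le R^1_{G[U^*]}(v,z)\le\operatorname{rad}(U^*).$$

**Theorem 4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is an absolute constant $c>0$ such that:*

*(1) if all $\mu_e(\alpha),\mu_e(\beta)\ge\mu_0$ and $\operatorname{rad}(u,v)\le c\mu_0\varepsilon^2/\ln(4N/\delta)$, then $\alpha,\beta$ are $(\varepsilon,\delta)$-indistinguishable at $(u,v)$;*

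*(2) if $\operatorname{rad}(u,v)>4\ln(16N^2/\delta)$, some test distinguishes $P_\alpha$ from $P_\beta$ with both error probabilities at most $\delta$. For rational $\mu_e$, it runs in randomized time polynomial in the input size and $\ln(1/\delta)$.*

The attack uses only the counts of $\alpha$. Let each record $(i,j)$ place a token at $i$ if its value is $\alpha$, and at $j$ otherwise. The release determines the number of tokens at every vertex. Let $p(d)$ be the probability that the hidden records produce the count vector $d$. The two hypotheses then have likelihoods $p(d-\mathbf 1_u)$ and $p(d-\mathbf 1_v)$.

**Lemma 5.** *Let $v\in U$ and $u\notin U$. Let $\partial U$ consist of the vertices of $U$ incident with an edge leaving $U$. If $R^1_{G[U]}(v,z)\ge D>0$ for all $z\in\partial U$, then*
$$\sum_d\sqrt{p(d-\mathbf 1_u)\,p(d-\mathbf 1_v)}\le3N^2e^{-D/4}.$$

*Proof.* For $z\in\partial U$, choose a potential $g_z$ on $U$ with $g_z(v)-g_z(z)=1$ and unit-edge energy at most $1/D$. Write $x(e)$ for the position of token $e$ in a placement $x$, and put $S_z(x)=\sum_{e\in G[U]}g_z(x(e))$. Call $x$ *$z$-atypical* if $|S_z(x)-\mathbb ES_z|\ge1/2$. By Hoeffding's inequality, this has probability at most $2e^{-D/2}$. Let $p_z(d)$ be the probability of being $z$-atypical and having counts $d$.

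*Switching.* Take placements $x,x'$ with counts $d-\mathbf 1_v$ and $d-\mathbf 1_u$. On each edge where they differ, draw an arrow from $x'(e)$ to $x(e)$. The vector of out-degrees minus in-degrees is $\mathbf 1_v-\mathbf 1_u$.

Walk from $v$, always choosing a uniformly random unused outgoing arrow, until the first visit to $\partial U$. The walk can get stuck only at $u$. It therefore reaches some $z\in\partial U$ along a trail $\gamma$ inside $G[U]$.

Swap $x$ and $x'$ on $\gamma$, obtaining $y,y'$. By independence, $\Pr(x)\Pr(x')=\Pr(y)\Pr(y')$. The new counts are $d-\mathbf 1_z$ and $d-\mathbf 1_u-\mathbf 1_v+\mathbf 1_z$. Moreover $S_z(y)-S_z(x)=1$, so $x$ or $y$ is $z$-atypical.

*Multiplicity.* The arrows of $(y,y')$ are those of $(x,x')$ with $\gamma$ reversed. Consider the same kind of walk in these arrows, started at $z$ and continued until it is stuck. We compare the probability that it begins with the reverse of $\gamma$ to the original probability of $\gamma$.

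- At each vertex other than $v,z$, the out-degree and the number of departures are unchanged, so the factors agree.
- At $v$, the out-degree and the number of departures each fall by one. This removes one factor, which can only increase the probability.
- At $z$, there is one new departure, with probability at least $1/N$.

Thus the original probability is at most $N$ times the reverse probability. For fixed $y,y',z$, the reverse probabilities sum to at most $N$, since there are at most $N$ possible lengths. Also $(y,y',\gamma)$ determines $(x,x')$. Summing over all pairs and trails gives
$$\begin{aligned}p(d-\mathbf 1_v)p(d-\mathbf 1_u)\le\sum_{z\in\partial U}\Big[&p_z(d-\mathbf 1_v)\,p(d-\mathbf 1_u)\\&+N^2p_z(d-\mathbf 1_z)\,p(d-\mathbf 1_u-\mathbf 1_v+\mathbf 1_z)\Big].\end{aligned}$$
Take square roots term by term, sum over $d$, and apply Cauchy–Schwarz. Since $|\partial U|\le N$, the result is at most $N(N+1)\sqrt2\,e^{-D/4}\le3N^2e^{-D/4}$. ∎

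*Proof of Theorem 4.* For (1), let $H$ be induced by an optimal set. The triangle inequality and $r_e\le2/\mu_0$ give $\rho(H)\le4\operatorname{rad}(u,v)/\mu_0$. Apply Theorem 2, in which $\theta\le4c\varepsilon^2$.

For (2), put $D=4\ln(16N^2/\delta)$. Choose $U\ni v$ maximal subject to $\operatorname{rad}(U)\le D$. Then $u\notin U$. Every $z\in\partial U$ has $R^1_{G[U]}(v,z)>D-1$, since otherwise an outside neighbor of $z$ could be added. So the sum in Lemma 5 is at most $4N^2e^{-D/4}=\delta/4$.

For a nonnegative $d$ with sum $N$, the number $p(d)\prod_zd_z!$ is a permanent. Its matrix has a row for each hidden record and $d_z$ columns for each vertex $z$, and the entries are the token probabilities. Permanents of nonnegative matrices admit a fully polynomial randomized approximation scheme [24]. Estimate both likelihoods within a factor $\sqrt2$, with total failure probability at most $\delta/4$, and choose the larger. If the estimates are accurate, a wrong choice requires the true likelihood to be at most twice the other. Each error probability is therefore at most $2(\delta/4)+\delta/4\le\delta$. ∎

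We close with two examples, both with uniform binary values.

**Example 2.** *Let $k$ be an even square. Join $u$ to $v$ by $k$ internally disjoint paths of $k^{3/2}$ steps, each step consisting of $k$ parallel records. The minimum cut is at least $2k$, and $R^1_G(u,v)=k^{-1/2}$. However, a connected induced subgraph containing $u$ and $v$ contains a whole path. Its midpoint is at resistance $\sqrt k/4$ from $v$ even after $u,v$ are identified. By Theorem 4, the target is recovered with error $e^{-\Omega(\sqrt k)}$. Thus a large cut and a small $R_G(u,v)$ together do not ensure privacy, and the diameter hypothesis of Theorem 2 cannot be dropped.*

**Example 3.** *Neither threshold in Theorem 4 can be improved by more than a constant factor. For (1), take $N$ parallel records, whose cover radius is $1/N$. In the parameter range of Theorem 3, privacy requires $1/N=O(\varepsilon^2/\ln(4N/\delta))$.*

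*For (2), join $u$ to $v$ by $4^k$ internally disjoint paths, each of $k$ consecutive records, with $k$ even. As before, the cover radius is at least $k/4=\Omega(\ln N)$. Reveal which paths carry a constant value, and all values on the other paths. Except with probability $\exp(-2^k/4)$, at least $2^k$ paths are constant. These act as independent uniform records from $u$ to $v$. Theorem 2 then gives $(o(1),N^{-2})$-indistinguishability.*

## VIII. Conclusions

For a fixed public history with independent values, binary or identically distributed, the resistance diameter determines whether exact histograms protect every lifetime in the usual small-$\delta$ regime. In the high-privacy limit of Theorem 3, the threshold is that of the Gaussian mechanism, including its leading constant. For a single record, the cover radius separates privacy from exposure outside a polylogarithmic window, which cannot be narrowed in terms of that radius.

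Several questions remain. We have not optimized the constants, and those in our proof are too large for direct deployment. We do not know whether the factor $\ln N_H$ in Theorem 2 is needed when $\delta$ is constant. Finally, our guarantees do not cover correlated values, or schemes such as $m$-invariance that form their buckets by looking at the values. Example 1 shows that min-cut does not give statistical protection for balanced buckets. Whether resistance does so there is open.
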